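**A NOTE ON LEAST SQUARES NEURAL NETWORK ESTIMATORS WITH UNCONSTRAINED WEIGHTS**

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function $f$ on $[0,1]^d$ is observed with errors of finite variance at $n$ independent random points having an arbitrary density. It is estimated by minimizing the empirical risk over all networks with $M(n)\to\infty$ cosine-squasher units, with no bound on any weight. For $d=1$ the estimator $\widehat r_n$ is consistent in the sense of the error $n^{-1}\sum_{i=1}^nE(f(X_i)-\widehat r_n(X_i))^2$ if and only if $M(n)/n\to0$. For $d\ge2$ the necessary and sufficient condition is $M(n)\ln n/n\to0$, and if $M(n)\ln n/n\to\infty$, then the error tends to the full variance of the noise.

*Mathematics Subject Classification*: 62G08, 62G20, 68T07.

*Key words and phrases*: neural network, cosine squasher, empirical risk minimization, nonparametric regression, consistent estimator.

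**1. Introduction.** Let $X_1,\dots,X_n$ be a random sample from a distribution $\mu$ on $Q=[0,1]^d$ with density $\varrho\in L^1(Q)$, and let $Y_i=f(X_i)+\eta_i$, where $f\in L^2(Q,\mu)$. The errors $\eta_i$ are i.i.d., independent of the points, and have mean zero and variance $0<\sigma^2<\infty$. The *cosine squasher* of Gallant and White [6] is the function $\psi$ equal to $(1+\sin t)/2$ for $|t|\le\pi/2$, to $0$ for $t<-\pi/2$ and to $1$ for $t>\pi/2$. Denote by $\mathcal N_M$ the class of networks

$$r(x)=\xi_0+\sum_{j=1}^M\xi_j\psi(\langle\gamma_j,x\rangle+\gamma_{j0})$$

with arbitrary real weights. Constant units can be absorbed in $\xi_0$, so we always take $\gamma_j\ne0$.

A *least squares network* is any measurably chosen $\widehat r_n\in\mathcal N_M$, $M=M(n)$, with

$$\sum_{i=1}^n(Y_i-\widehat r_n(X_i))^2\le\inf_{r\in\mathcal N_M}\sum_{i=1}^n(Y_i-r(X_i))^2+1. \tag{1}$$

The added $1$ spares us the question whether the infimum is attained. We study the mean squared prediction error

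$$R_n=\frac1n\sum_{i=1}^nE(f(X_i)-\widehat r_n(X_i))^2 .$$

For series estimators the following holds [11, Theorem 3.1 and Section 4].

**Theorem 1.1** (Popiński). *For every density $\varrho$, the least squares trigonometric estimator with $N(n)$ terms is consistent in the sense of the mean squared prediction error, provided that $N(n)\to\infty$ and $N(n)/n\to0$.*

Every trigonometric polynomial agrees on $Q$ with a network [6], and it is deduced in [11] that consistent network estimators exist. Their inner weights, however, are fixed in advance. We ask whether Theorem 1.1 remains true when all the weights are fitted and none is constrained.

The consistency theorem of Lugosi and Zeger [8] and the rates of McCaffrey and Gallant [10] require bounds on the weights. Without such bounds one usually turns to the Vapnik–Chervonenkis dimension. It is $O(M\ln M)$ for piecewise polynomial activations [1], but for transcendental ones the available general bound, due to Karpinski and Macintyre [7], is of order $M^4$ (see [5] for recent work in this direction). For $d=1$, counting zeros piece by piece gives order $M^2$. The difficulty is that units with huge coefficients can cancel to arbitrary precision.

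In Section 2 we show that, outside sets of small measure, $\mathcal N_M$ can nevertheless be approximated by a small finite family. In Section 3 we find that the analogue of Theorem 1.1 fails for $d\ge2$, where the exact condition is $M(n)\ln n/n\to0$. In Section 4, the hardest part, we prove that it holds for $d=1$.

The letter $C$ denotes positive constants depending only on $d$, and $|U|$ is the Lebesgue measure of a set $U$.

**2. Auxiliary results.** We begin with a trigonometric version of Thom's lemma. Let $\Delta$ be a closed cube with centre $c$ and edges of length $h$ parallel to the axes, and let

$$g(x)=\alpha_0+\sum_{j=1}^m\alpha_j\sin(\langle\gamma_j,x\rangle+\gamma_{j0}),\qquad h|\gamma_{jl}|<\pi\quad(l=1,\dots,d). \tag{2}$$

The functions $u_{jl}=\cos(\gamma_{jl}(x_l-c_l))$ are positive on $\Delta$. Let $L_{l,0}$ be the identity and, for $j=1,\dots,m$, put

$$L_{l,2j-1}=(u_{jl}\partial_l-u_{jl}')L_{l,2j-2},\qquad L_{l,2j}=(\partial_l^2+\gamma_{jl}^2)L_{l,2j-2},\qquad L_{l,2m+1}=\partial_lL_{l,2m}.$$

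For $k\in\{0,\dots,2m+1\}^d$ write $g_k=L_{1,k_1}\cdots L_{d,k_d}g$. Signs take the values $-1,0,1$.

**Lemma 2.1.** (i) *On a segment in $\Delta$ parallel to an axis, each $g_k$ vanishes identically or has at most $2m$ zeros.*

(ii) *If the vector $(\operatorname{sign}g_k)_k$ is the same at all vertices of an axis-parallel cube in $\Delta$, then it is constant on that cube.*

Proof. Operators in different variables commute, and $g_k=0$ if some $k_l=2m+1$. For smooth $F$,

$$\partial_l(u_{jl}^{-1}L_{l,2j-2}F)=u_{jl}^{-2}L_{l,2j-1}F,\qquad \partial_lL_{l,2j-1}F=u_{jl}L_{l,2j}F .$$

Thus for $k_l\le2m$ we have $\partial_l(ag_k)=bg_{k+e_l}$ with positive functions $a,b$, where $e_l$ is the $l$th unit vector. Rolle's theorem and downward induction on $k_l$ give (i).

Suppose that the sign vectors agree at the ends of a segment parallel to $e_l$. If $g_{k+e_l}$ has constant sign on it, then $ag_k$ is monotone, so $g_k$ has constant sign too. By the same induction the whole vector is constant on the segment. Applying this to the edges, then to the two-dimensional faces, and so on, we get (ii). ■

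We use Warren's bound in the following form: $s$ real polynomials of degree at most $t$ in $p\ge2$ variables have at most $(50st)^p$ sign vectors (see [9, Theorem 6.2.1]). The idea of making a network polynomial in new parameters by restricting it to a lattice is due to Bartlett and Williamson [2]. Write $[r]=\max(-1,\min(1,r))$.

**Lemma 2.2.** *Let $q\ge\max(M,2)$ be an integer. There are at most $q^{CM}$ pairs $(v,U)$, each consisting of a Borel function $v$ on $Q$ and a Borel set $U$ with $|U|\le1/q$, with the following property. If $r$ is the sum of an element of $\mathcal N_M$ and $M$ sinusoids $\xi\sin(\langle\gamma,x\rangle+\gamma_0)$ with $|\gamma|\le q$, then for one of the pairs*

$$|[r]-v|\le1/q\quad\text{on }Q\setminus U .$$

Proof. For an even $K>q$, divide $Q$ into closed *large* cubes of side $1/K$, and these into closed *small* cubes of side $1/K^2$. Call a large cube *clean* if it misses the $2M$ hyperplanes $\langle\gamma_j,x\rangle+\gamma_{j0}=\pm\pi/2$ of the units. The other large cubes have total volume at most $CM/K$.

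Let $t\in q^{-1}\mathbb Z\cap[-1,1]$. On a clean cube $g=r-t$ has the form (2) with $m\le2M$. Call a small cube in it *doubtful* if the hypothesis of Lemma 2.1(ii) fails for some $t$. Such a cube has an edge at whose ends some $g_k$ has different signs. By Lemma 2.1(i), for given $t$ and $k$, each of the $d(K+1)^{d-1}$ lattice lines of the clean cube has at most $8M$ such edges. Hence the doubtful cubes have total volume at most $CqM^{d+1}/K$.

Let $U$ be the union of the doubtful cubes and the large cubes that are not clean. We can fix $K\le Cq^{d+3}$ so that $|U|\le1/q$. Put $v=\lfloor q[r]\rfloor/q$ outside $U$ and $v=0$ on $U$.

It remains to count the pairs. The signs of $\langle\gamma_j,z\rangle+\gamma_{j0}\pm\pi/2$ at the vertices $z$ of the large cubes determine the clean cubes and the formula for each unit on each of them. There are at most $K^{CM}$ such sign vectors. Fix one. By Lemma 2.1(ii), $(v,U)$ is then determined by the signs of at most $K^C$ numbers $g_k(z)$, indexed by $t$, $k$, a clean cube and a point $z\in K^{-2}\mathbb Z^d$ in it.

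The centres of the large cubes belong to this lattice. By the addition formulas, each $g_k(z)$ is therefore a polynomial of degree at most $CK^2$ in the at most $CM$ quantities

$$\xi_j,\quad\gamma_{jl},\quad\cos\gamma_{j0},\quad\sin\gamma_{j0},\quad\cos(\gamma_{jl}/K^2),\quad\sin(\gamma_{jl}/K^2)$$

belonging to the units and the sinusoids. Treating these as independent variables, we obtain at most $K^{CM}$ sign vectors. ■

Identify a function with its vector of values at $X_1,\dots,X_n$, and let $\|\cdot\|$ be the Euclidean norm in $\mathbb R^n$. Put $J(r)=\int(f-r)^2\,d\mu$ and

$$W_M=\sup\{\langle\eta,r\rangle:r\in\mathcal N_M,\ \|r\|\le1\},\qquad w_n(M)=EW_M^2/n\le\sigma^2 .$$

Since $\mathcal N_M$ is closed under multiplication by scalars,

$$\inf_{r\in\mathcal N_M}\|\eta-r\|^2=\|\eta\|^2-W_M^2. \tag{3}$$

Trigonometric polynomials are dense in $L^2(Q,\mu)$, so $\inf_{\mathcal N_M}J\to0$ as $M\to\infty$.

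**Lemma 2.3.** *If $r_0\in\mathcal N_m$ and $m\le M$, then*

$$R_n^{1/2}\le J(r_0)^{1/2}+2w_n(2M)^{1/2}+n^{-1/2}, \tag{4}$$

$$|R_n^{1/2}-\sigma|\le J(r_0)^{1/2}+(\sigma^2-w_n(M-m))^{1/2}+n^{-1/2}. \tag{5}$$

*Moreover, if $w_n(M(n))\to0$ for all bounded errors, then the same holds for all errors of finite variance.*

Proof. Put $a=\|\widehat r_n-f\|$ and $b=\|r_0-f\|$. Since $\widehat r_n-r_0\in\mathcal N_{2M}$, (1) gives $a^2\le b^2+2W_{2M}(a+b)+1$. Hence $a\le b+2W_{2M}+1$. Next, (1) and (3) give

$$\|\widehat r_n-f-\eta\|\le b+(\|\eta\|^2-W_{M-m}^2)^{1/2}+1 .$$

Minkowski's inequality yields (4) and (5). For the last assertion let $\eta'$ be a centred truncation of $\eta$, and use $W_M(\eta)\le W_M(\eta')+\|\eta-\eta'\|$. ■

**3. Asymptotic prediction error in the multivariate case.** We call the errors *sub-Gaussian* with parameter $b$ if $Ee^{t\eta_1}\le e^{b^2t^2/2}$ for all real $t$. Bounded errors have this property.

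**Lemma 3.1.** *For sub-Gaussian errors, $d\ge1$ and $n\ge2$,*

$$w_n(M)\le Cb^2\Big(\frac{M\ln n}n+\mu\{\varrho>n\}\Big).$$

Proof. We may assume $M\le n$. Let $H=\{\varrho>n\}$, apply Lemma 2.2 with $q=n^3$, and let $m$ be the largest number of sample points in any of the sets $U\setminus H$. Since $\mu(U\setminus H)\le n^{-2}$, we have $P(m\ge j)\le n^{CM-j}$, and so $Em\le CM$.

Fix the points. Classify the networks with $\|r\|\le1$ by their pair $(v,U)$ and by the numbers $\lfloor qr(X_i)\rfloor$ for $X_i\in U\setminus H$. There are at most $n^{CM}(2q+1)^m$ classes. Two members of a class differ by at most $2/q$ at every $X_i\notin H$. Choose a member of each class and replace its coordinates in $H$ by zeros. The resulting vectors $r'$ lie in the unit ball, and

$$W_M\le\max_{r'}|\langle\eta,r'\rangle|+n^{-1/2}\|\eta\|+\Big(\sum_{X_i\in H}\eta_i^2\Big)^{1/2}.$$

By the sub-Gaussian tail bound, the square of the maximum has conditional mean at most $Cb^2(M+m)\ln n$. Taking expectations finishes the proof. ■

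For the lower bound we use thin strips formed by pairs of units, as in Baum [3]. Logarithmic gains of a related kind are known for the Vapnik–Chervonenkis dimension of threshold networks [12].

**Lemma 3.2.** *Let $d\ge2$.*

(i) *There are $c>0$ and $n_0$, depending on $\varrho$ and the law of $\eta_1$, such that $w_n(M)\ge c\min(1,M\ln n/n)$ for all $M\ge2$ and $n\ge n_0$.*

(ii) *If $M(n)\ln n/n\to\infty$, then $w_n(M(n))\to\sigma^2$.*

Proof. Only two coordinates will be used, so let $d=2$. Call $X_i$ *isolated* if no other sample point is within distance $n^{-2/3}$ of it. The number $m$ of non-isolated points satisfies

$$Em\le n\int\min\big(1,n\mu\{y:|y-x|\le n^{-2/3}\}\big)\,d\mu(x)=o(n),$$

by Lebesgue's differentiation theorem and dominated convergence.

Fix $\theta\ge1$ and a Borel set $A$ with $p=P(\eta_1\in A)\in(0,1)$. Put

$$k=\Big\lfloor\frac{\ln n}{8\ln(1/p)}\Big\rfloor,\qquad \Gamma=\lceil\theta p^{-k}\rceil,$$

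so that $\theta\le\Gamma p^k\le2\theta$ and $\Gamma\le2\theta n^{1/8}$. Consider the $\Gamma$ directions with angles $\pi l/(2\Gamma)$, $l=1,\dots,\Gamma$. Almost surely the projections of the points on each direction are distinct. Order the isolated points by these projections and cut them into consecutive *blocks* of $k$ points, leaving fewer than $k$ over. Each block spans a closed strip perpendicular to the direction. On the sample, the indicator of a strip is the difference of two sufficiently steep units.

Retain the strips which have width at most $n^{-5/6}$ and contain at most $k$ non-isolated points. In each direction, the number of points outside the retained blocks is at most

$$\beta=2m+k+\sqrt2\,kn^{5/6},\qquad E\beta=o(n).$$

Strips of the same direction are disjoint. Retained strips of different directions meet in a set of diameter at most $2\Gamma n^{-5/6}$, which is less than $n^{-2/3}$ for large $n$. Therefore:

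(∗) if two retained strips contain $X_i$, their blocks have no common point other than $X_i$.

In particular, two blocks share at most one point. For a retained strip $B$, let $\chi_B=1$ if all the errors of its block lie in $A$, and $\chi_B=0$ otherwise. Below, $E_\eta$ is the expectation for fixed points.

(i) Take $\theta=1$ and $A=[a,\infty)$ with a suitable $a>0$. Suppose $\beta\le n/2$, which has probability at least $1/2$ for large $n$. Choose $s=\min(\lfloor M/2\rfloor,\lfloor n/(2k)\rfloor)$ retained strips in each direction. Summing over the chosen strips, put $T=\sum\chi_B$ and $\bar r=\sum\chi_B1_B$.

By (∗), $s\le E_\eta T\le2s$ and $E_\eta T^2\le6s^2/p$. So $T\ge s/2$ with conditional probability at least $p/24$, by the Paley–Zygmund inequality. If $X_i$ lies in $\Gamma_i\le\Gamma$ chosen strips, then

$$E_\eta\bar r(X_i)^2\le\Gamma_ip^k+\Gamma_i^2p^{2k-1}\le3\Gamma_ip^{k-1}.$$

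Since $\sum\Gamma_i\le2ks\Gamma$, we get $E_\eta\|\bar r\|^2\le12ks/p$.

Let $r$ be the sum of the first $\min(T,s)$ nonzero terms of $\bar r$. On the sample it agrees with an element of $\mathcal N_M$, and $0\le r\le\bar r$. It does not depend on the errors at non-isolated points, so

$$E_\eta\langle\eta,r\rangle\ge ak\,E_\eta\min(T,s)\ge aksp/48 .$$

Now $\langle\eta,r\rangle\le W_M\|\bar r\|$ and the Schwarz inequality give $E_\eta W_M^2\ge a^2p^3ks/C$, which proves (i).

(ii) Use all retained strips and put $r_A=(\Gamma p^{k-1})^{-1}\sum\chi_B1_B$. Let $X_i$ lie in $\Gamma_i$ of them. Given the points and $\eta_i$, the corresponding $\chi_B$ are independent by (∗). So $r_A(X_i)$ has conditional variance at most $1/\theta$. Its conditional mean lies in $[0,1]$, and equals $(\Gamma_i/\Gamma)1_A(\eta_i)$ when $X_i$ is isolated. Hence

$$E_\eta\sum_{i=1}^n(r_A(X_i)-1_A(\eta_i))^2\le n/\theta+\beta .$$

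The expected number of units in $r_A$ is at most $4\theta n/k=o(M)$.

Given $\varepsilon>0$, approximate $\eta_1$ in $L^2$ within $\varepsilon$ by a finite sum $a_0+\sum a_j1_{A_j}(\eta_1)$ with $0<P(\eta_1\in A_j)<1$. Put $r=a_0+\sum a_jr_{A_j}$. For large fixed $\theta$ we have $\limsup n^{-1}E\|\eta-r\|^2\le4\varepsilon^2$, and $r$ has at most $M$ units with probability tending to $1$. Since $\|\eta\|^2/n$ is uniformly integrable, (ii) follows from (3). ■

**Theorem 3.1.** *Let $d\ge2$ and $M(n)\to\infty$. For every density $\varrho$, every $f\in L^2(Q,\mu)$ and every error distribution with $0<\sigma^2<\infty$,*

$$\lim_{n\to\infty}R_n=0\quad\text{if and only if}\quad\lim_{n\to\infty}\frac{M(n)\ln n}n=0 .$$

*If $M(n)\ln n/n\to\infty$, then $R_n\to\sigma^2$.*

Proof. Sufficiency follows from Lemmas 2.3 and 3.1. If $M\ln n/n\ge t>0$ along a subsequence, apply (5) and Lemma 3.2(i) with a fixed $r_0$, and then let $J(r_0)\to0$. Along the subsequence,

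$$\liminf R_n^{1/2}\ge\sigma-(\sigma^2-c\min(1,t))^{1/2}>0 .$$

The last assertion follows in the same way from Lemma 3.2(ii). ■

Under stronger assumptions we also obtain the order of the error.

**Theorem 3.2.** *Let $\varrho\in L^2(Q)$ and let the errors be sub-Gaussian. There are $c_1,c_2>0$ and $n_0$, independent of $f$ and $M$, such that for $n\ge n_0$,*

$$R_n\le2\inf_{\mathcal N_M}J+c_2\min(1,M\ln n/n).$$

*If $d\ge2$, $f\in\mathcal N_m$ and $M\ge2m+2$, then also $R_n\ge c_1\min(1,M\ln n/n)$.*

Proof. Since $\mu\{\varrho>n\}\le n^{-1}\int\varrho^2$, the upper bound follows from (4) and Lemma 3.1. If $f\in\mathcal N_m$, then (1) and (3) give $W_{M-m}^2-1\le2W_{2M}\|\widehat r_n-f\|$. Hence $w_n(M-m)-1/n\le2(w_n(2M)R_n)^{1/2}$, and we apply Lemmas 3.1 and 3.2(i). ■

**4. Asymptotic prediction error in the univariate case.** Let now $d=1$. To remove the logarithm we show that a network which is bounded in mean square on the sample is, on most of the interval, close to a fixed space of piecewise polynomials. Locally, if a piece of the network grows moderately in the complex plane, the randomness of the points gives a much better bound on the real line (Lemma 4.3). A Poisson integral then returns the moderate growth at most places (Lemma 4.4).

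For an entire function $g$ put

$$|g|_{x,\rho}=\max_{|z-x|\le\rho}|g(z)|,\qquad \nu(g;x,\rho)=\ln\frac{|g|_{x,2\rho}}{|g|_{x,\rho}},$$

with $\nu=0$ for $g=0$. By the three circles theorem, $\nu$ is nondecreasing in $\rho$. An *operator of order $m$* will mean $L=\prod_{j=1}^m(d/dz-\lambda_j)$ with $|\lambda_j|\le1$ and $m\ge1$. We say that $g$ has *rank* at most $m$ if $Lg=0$ for such an $L$. The next two lemmas are of a classical kind (cf. [14]).

**Lemma 4.1.** *Let $L$ have order $m$, and let $0<\rho\le R$ and $|z-x|\le R$. Then*

$$\frac{\rho^m}{m!}|Lg(x)|\le e^\rho|g|_{x,\rho}, \tag{6}$$

$$|g(z)|\le e^{2R}\Big((2R/\rho)^m|g|_{x,\rho}+\frac{R^m}{m!}\max_{[x,z]}|Lg|\Big), \tag{7}$$

$$\nu(g;x,\rho)\le2\nu(Lg;x,\rho)+5\rho+3m. \tag{8}$$

Proof. Put $G_0=g$ and $G_j=G_{j-1}'-\lambda_jG_{j-1}$. Cauchy's estimates give

$$|G_j(x)|\le\sum_{i\le j}\binom jii!\,\rho^{-i}|g|_{x,\rho}\le j!\,\rho^{-j}e^\rho|g|_{x,\rho},$$

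which includes (6). Solving the first order equations successively along $[x,z]$, we get

$$|g(z)|\le e^R\Big(\sum_{j<m}|G_j(x)|\frac{R^j}{j!}+\frac{R^m}{m!}\max_{[x,z]}|Lg|\Big),$$

and (7) follows. For (8), take $R=2\rho$ in (7), use $|Lg|_{x,2\rho}\le e^{2\nu(Lg;x,\rho)}|Lg|_{x,\rho/2}$, and bound the last factor by (6) with radius $\rho/2$. ■

**Lemma 4.2.** *Let $x_0$ be real and $\nu=\nu(g;x_0,R)$. If $F\subset[x_0-R,x_0+R]$ has positive measure and $\rho\le R/4$, then*

$$|g|_{x_0,2R}\le(4R/|F|)^{C\nu}\sup_F|g|, \tag{9}$$

$$\frac1R\int_{x_0-R/2}^{x_0+R/2}\nu(g;x,\rho)\,dx\le C\nu\sqrt{\rho/R}. \tag{10}$$

Proof. Let $x_0=0$, $R=1$ and $g\neq0$. The function $u=\ln(|g|_{0,2}/|g|)$ is nonnegative for $|z|\le2$ and equals $\nu$ at some point $z_0$ with $|z_0|\le1$. Subtract from it the Green functions of the disc $|z|<2$ with poles at the zeros $z_1,\dots,z_k$ of $g$ in $|z|\le3/2$. The remainder is nonnegative, and harmonic for $|z|<3/2$. Evaluation at $z_0$ and Harnack's inequality show that, for $|z|\le1$,

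$$u(z)=\sum_{i=1}^k\ln\frac3{|z-z_i|}+h(z),\qquad k+|h|+|\nabla h|\le C\nu .$$

Averaging over $F$ gives (9). For $|x|\le1/2$ we also get

$$\nu(g;x,\rho)\le\ln\frac{|g|_{x,2\rho}}{|g(x)|}\le\sum_{i=1}^k\ln\Big(1+\frac{2\rho}{|x-z_i|}\Big)+C\nu\rho .$$

Since $\ln(1+t)\le\sqrt t$, integration gives (10). ■

Assume now that $M\to\infty$ and $M/n\to0$. Fix $\kappa,\varepsilon\in(0,1)$. We use the following constants, each chosen in terms of the preceding ones and independently of $n$:

- a small $\delta>0$;
- a large power of two $T\ge8$;
- a large integer $a\ge\max(12,1/\varepsilon)$;
- $A=12C_1a/(\kappa\delta\varepsilon^2)$, where $C_1\ge1$ is the absolute constant in (11) below;
- a large power of two $\ell_0\ge\max(T,6A/\kappa)$.

Stretch $[0,1]$ to $[0,\Lambda]$, where $\Lambda=n/A$, and regard networks as functions on the whole line. Let $S$ be the image of $\{\kappa\le\varrho\le1/\kappa\}$. On $S$ the expected number of sample points per unit length lies between $\kappa A$ and $A/\kappa$. Let $\ell_1$ be the power of two in $[M,2M)$. Then $\ell_1\to\infty$ and $\ell_1=o(\Lambda)$, and we take $n$ large.

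Intervals $[k,k+1)$, $k\in\mathbb Z$, are called *cells*. For an interval $I$ with centre $z_I$, we write $tI$ for the concentric interval $t$ times as long.

Let $I$ be a dyadic interval of length $s\ge\ell_0$, and put $N=3as$. Apply Lemma 2.2 on $3I$, rescaled to unit length, with $N$ in place of $M$ and $q=s^3$. For each pair $(v,U)$ let $F=\{|v|\le3/4\}\setminus U$. Let $U^*$ be the union of $U$ and of those intersections of $F$ with cells which have measure at most $s^{-3}$. Then $|U^*|\le6s^{-2}$, so $U^*\cap S$ contains $j$ or more sample points with probability at most $s^{-j}$. There are at most $s^{CN}$ pairs. Hence, with probability at least $1-1/s$,

$$\text{every set }U^*\cap S\text{ contains at most }C_1N\text{ sample points.} \tag{11}$$

This event does not depend on any particular network.

Now let $r\in\mathcal N_M$ and $\|r\|\le\sqrt n$. Its *breakpoints* are the $2M$ solutions of $\gamma_jx+\gamma_{j0}=\pm\pi/2$, counted with multiplicity. A point $x$ is *admissible* if it is not a breakpoint and does not lie between the two breakpoints of a unit with $|\gamma_j|>1$. The *branch* $g_x$ is then the entire function which agrees with $r$ near $x$. It is a constant plus a sum of sinusoids with frequencies at most $1$, and has rank at most $2M+1$. Moreover:

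(∗∗) if an interval contains $b$ breakpoints, one operator of order at most $2b+1$ annihilates $g_x-g_y$ for all admissible $x,y$ in it.

Call a cell *defective* if at least half of it lies in $S$ and one of the following holds:

- it contains fewer than $\kappa A/4$ sample points from $S$;
- it contains a sample point with $|r(X_i)|>A$;
- it is within distance $\pi$ of a breakpoint.

A dyadic interval $I$ of length $s$, where $\ell_0\le s<\ell_1$, is *good* if it satisfies the following five conditions, and *bad* otherwise:

(a) $3I$ contains at most $s$ breakpoints;

(b) $|3I\setminus S|\le\delta s$;

(c) $3I$ contains at most $\delta s$ defective cells;

(d) the event (11) occurs;

(e) there is a function $g$, equal to zero or to a branch, such that $|g|_{z_I,3s}\le e^{as}$ and $g_x-g$ has rank at most $11s$ for all admissible $x\in3I$.

**Lemma 4.3.** *The constants can be chosen so that every good $I$ has an admissible point $x\in3I$ with $|g_x|\le e^{\varepsilon a|I|}$ on $3I$.*

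Proof. Let $g$ be as in (e), and let $p$ be its Taylor polynomial at $z_I$ of degree less than $2as$. On $3I$ we have $|g-p|\le2(e/4)^{as}\le1$. For admissible $x\in3I$ put $h_x=g_x-g+p$. This function has rank at most $N$.

*Step 1: $h_x$ is bounded on a set of measure at least $s^{-3}$.* Fix an admissible $y\in3I$, which exists by (b) and (c). On $3I$ the function

$$r-g+p=(r-g_y)+(g_y-g)+p$$

is the sum of a network with at most $s$ units, at most $12s$ sinusoids with frequencies at most $1$, and $p$. Replace $p(x)$ by $p(t^{-1}\sin tx)$ with small $t$. We obtain a function $r^*$, within $1$ of $r-g+p$, to which our application of Lemma 2.2 on $3I$ applies. Take the pair $(v,U)$ for $r^*/(4A)$. Then $|r-g+p|\le5A$ on $F$, and every point of $3I$ with $|r|\le A$ lies in $F\cup U$.

By (b) and (c), all but $3\delta s$ cells of $3I$ lie at least half in $S$ and are not defective. If such a cell meets $F$ in measure at most $s^{-3}$, it contains at least $\kappa A/4$ sample points from $U^*\cap S$. By (11) this happens for at most $4C_1N/(\kappa A)\le\delta s$ cells. In each remaining cell all points $x$ are admissible, and $|h_x|\le5A$ on a subset of the cell of measure at least $s^{-3}$. By (9), for all $x\in3I$ outside a set of measure $4\delta s$,

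$$\ln|h_x|_{x,s/T}\le\ln(5A)+C\nu(h_x;x,1)\ln s+\sum_{\rho=1,2,4,\dots,s/T}\nu(h_x;x,\rho). \tag{12}$$

*Step 2: the right side of (12) is small on average.* Let $1\le\rho\le s/8$. Divide $3I$ into equal intervals $I'$ of length $R$ between $\rho^{1/3}s^{2/3}$ and $2\rho^{1/3}s^{2/3}$. Then $R\ge4\rho$. Let $L'$, of order $m'$, be given by (∗∗) for $I'$.

The function $h=L'h_x$ is the same for all admissible $x\in I'$ and has rank at most $N$. By (8), $\nu(h;z_{I'},R)\le CN$. By (10), the mean of $\nu(h;x,\rho)$ over $I'$ is at most $CN(\rho/s)^{1/3}$. Again by (8),

$$\nu(h_x;x,\rho)\le2\nu(h;x,\rho)+5\rho+3m',$$

and by (a) the mean of $m'$ over the intervals $I'$ is at most $CR$. Integrating over the admissible points of $3I$, we obtain

$$\int\nu(h_x;x,\rho)\,dx\le CsN(\rho/s)^{1/3}.$$

The integral of the right side of (12) is thus at most

$$3s\ln(5A)+CsN(s^{-1/3}\ln s+T^{-1/3}).$$

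This is at most $\delta^2sN$ if $T$ is large in terms of $\delta$, and $\ell_0$ is large. By Markov's inequality there is a set $G\subset3I$ of admissible points with $|3I\setminus G|\le5\delta s$ and

$$|h_x|_{x,s/T}\le e^{\delta N}\qquad(x\in G).$$

*Step 3: extension to $3I$.* By (a), (e) and (∗∗), one operator $L$ of order $m\le14s$ annihilates $g_x-g$ for all admissible $x\in3I$. So $Lh_x=Lp$, a polynomial of degree less than $N$. By (6),

$$\frac{(3s)^m}{m!}|Lp|\le(3T)^me^{s+\delta N}\quad\text{on }G .$$

The Remez inequality [4, Section 5.1] says that a polynomial of degree at most $N$, bounded by $1$ on an interval outside a subset of relative measure $t\le1/2$, is bounded by $e^{CN\sqrt t}$ on the whole interval. So the last estimate holds on $3I$ with the additional factor $e^{CN\sqrt\delta}$.

Take $x\in G$ and use (7) along the real line with $R=3s$ and $\rho=s/T$. Since $|g_x-h_x|\le1$ on $3I$, we get there

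$$\ln|g_x|\le C(a\sqrt\delta+\ln T)s .$$

It suffices to take $\delta$ with $C\sqrt\delta\le\varepsilon/2$, and $a\ge2C\varepsilon^{-1}\ln T$. ■

Let $Z_r$ be the union of those dyadic intervals of length $\ell_0$ on which $r$ is not uniformly within $\varepsilon$ of any polynomial of degree less than $2a\ell_0$. The next proof uses a Whitney type decomposition and the Marcinkiewicz integral (cf. [13, Chapter I]).

**Lemma 4.4.** *There is a random variable $\zeta$, depending only on the sample points, such that $E\zeta\le(C\varepsilon+o(1))\Lambda$ and $|Z_r\cap S|\le\zeta$ for all $r\in\mathcal N_M$ with $\|r\|\le\sqrt n$.*

Proof. *Step 1: choice of branches.* Define

$$\ell(x)=\max\Big(\ell_0,\ \sup_{I\text{ bad}}\big(2|I|-\tfrac1{10}\operatorname{dist}(x,I)\big)\Big).$$

This function is $\frac1{10}$-Lipschitz, and $\ell_0\le\ell\le\ell_1$. Choose points $t_k$, $k\in\mathbb Z$, with $t_{k+1}=t_k+\ell(t_k)/2$. Let $I_k$ be the dyadic interval containing $t_k$ with $\ell(t_k)\le|I_k|<2\ell(t_k)$.

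If $|I_k|=\ell_1$, put $\varphi_k=0$. Otherwise $I_k$ is good by the definition of $\ell$, and we let $\varphi_k$ be the branch given by Lemma 4.3. By (b), only finitely many $\varphi_k$ are nonzero. In both cases, for real $x$,

$$\ln|\varphi_k(x)|\le3\varepsilon a\,\ell(x)\qquad\text{if }|x-t_k|\le\ell(t_k). \tag{13}$$

The difference $\varphi_k-\varphi_{k-1}$ has rank at most $C\ell(t_k)$. This follows from (a) and (∗∗) if both intervals are good, and from $M\le\ell_1$ otherwise. On $[t_{k-1},t_k]$ the difference is controlled by (13). Applying (8) and (9) with radius $\ell(t_k)$, and then (7), we find that for all complex $z$,

$$\ln|\varphi_k(z)-\varphi_{k-1}(z)|\le C\varepsilon a\,(\ell(t_k)+|z-t_k|). \tag{14}$$

*Step 2: a maximum principle.* For $z=x+iy$ with $y\ge0$, let $\mathcal P\ell(z)$ be the Poisson integral of $\ell$, and put

$$H(z)=C_2\varepsilon a\,(y+\mathcal P\ell(z)).$$

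The Poisson kernel gives mass $1/2$ to $[x-y,x+y]$, so $y+\mathcal P\ell(z)\ge(y+\ell(x))/2$. By (14) we can fix an absolute constant $C_2\ge3$ such that

$$|\varphi_k-\varphi_{k-1}|\,e^{-H}\le e^{-3(4+y)}\qquad\text{if }|x-t_k|\le1. \tag{15}$$

Let $\Phi_k=\ln|\varphi_k|-H+(1+y)^{-1}$. We claim that $\Phi_k\le2$ on the half-strip $t_k\le x\le t_{k+1}$, $y\ge0$, for every $k$.

Suppose not. Since $\ln|\varphi_k|\le y+O(1)$ and only finitely many $\varphi_k$ are nonzero, the supremum $\Phi^*>2$ over all half-strips is attained, say by $\Phi_k$ at $z^*=x^*+iy^*$. By (13), $y^*>0$. Put

$$\tau=\tfrac14(2+y^*)^{-3},\qquad \Omega=\{z:|z-z^*|<1,\ y>0\}.$$

The Laplacian of $(1+y)^{-1}$ is at least $8\tau$ in $\Omega$, so $\Phi_k-2\tau|z-z^*|^2$ is subharmonic there. The right side of (15) is at most $\tau$ in $\Omega$. Comparison with the neighbouring half-strips therefore gives $\Phi_k\le\Phi^*+\tau$ on the closure of $\Omega$. Our subharmonic function is thus at most $\Phi^*-\tau$ on the circular part of the boundary. It is at most $1$ on the real part, by (13). But it equals $\Phi^*$ at $z^*$. This contradiction proves the claim.

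Now put

$$V(x)=\int_{\mathbb R}\frac{\ell(t)\,dt}{\ell(t)^2+(x-t)^2}.$$

For real $x$ and $z$ in the upper half-plane with $|z-x|\le2\ell(x)$, splitting the Poisson integral at $|t-x|=4\ell(x)$ gives $\mathcal P\ell(z)\le C\ell(x)(1+V(x))$. The disc $|z-x|\le2\ell(x)$ meets at most $C$ strips, and all $\varphi_k$ are real on the real line. Hence the claim and (14) yield

$$\ln|\varphi_k|_{x,2\ell(x)}\le C_3\varepsilon a\,\ell(x)(1+V(x))\qquad(t_k\le x\le t_{k+1}). \tag{16}$$

By Fubini's theorem and $\ell\le\ell_1\le\Lambda$, we have $\int_{-\Lambda}^{2\Lambda}V\le C\Lambda$. So the set

$$Z=\{x\in[-\Lambda,2\Lambda]:3C_3\varepsilon(1+V(x))>1\}$$

has measure at most $C\varepsilon\Lambda$.

*Step 3: $\ell=\ell_0$ on most of $S$.* Suppose $x\in S$ and $\ell(x)>\ell_0$. Let $I$ attain the supremum defining $\ell(x)$. Then $x\in41I$ and $I\subset[-\Lambda,2\Lambda]$. The Lipschitz property gives $2|I|\le\ell\le2.1|I|$ on $I$.

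Suppose that $I$ satisfies (a) and contains a point $x'\notin Z$, say $t_k\le x'\le t_{k+1}$. Then (16) gives $|\varphi_k|_{z_I,3|I|}\le e^{a|I|}$. Also $|I_k|\le4|I|$, and $3I_k$ meets $I$. By (∗∗), or by $M\le\ell_1$ when $|I_k|=\ell_1$, the function $g=\varphi_k$ satisfies the rank condition in (e). Thus (e) holds. Since $I$ is bad, we conclude that either $I\subset Z$ or $I$ violates one of (a)–(d).

We now bound the part of $S$ covered by the intervals $41I$ in each case, using the Vitali covering lemma.

- The intervals $I\subset Z$ contribute at most $C\varepsilon\Lambda$.
- Those violating (a) contribute at most $CM=o(\Lambda)$.
- Those violating (b) contribute $o(\Lambda)$, by Lebesgue's density theorem and $\ell_1=o(\Lambda)$.
- For (c), let $\beta$ be the number of cells which are defective because they contain too few points. It does not depend on $r$, and $E\beta\le C\Lambda/(\kappa A)$ by Chebyshev's inequality. There are at most $\beta+n/A^2+CM$ defective cells in all. The contribution is at most $C/\delta$ times this bound, which has mean at most $(C\varepsilon+o(1))\Lambda$.
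- The intervals violating (d) do not depend on $r$. Their expected total length is at most $\sum_sC\Lambda/s\le C\Lambda/\ell_0\le C\varepsilon\Lambda$, the sum being over powers of two $s\ge\ell_0$.

Finally, let $x\in S\setminus Z$ satisfy $\ell(x)=\ell_0$ and be farther than $10\ell_0$ from all breakpoints. The last condition excludes measure at most $40\ell_0M=o(\Lambda)$. If $t_k\le x\le t_{k+1}$, then $|I_k|\le2\ell_0<\ell_1$, so $\varphi_k=r$ on $[x-\ell_0,x+\ell_0]$. By (16), $|\varphi_k|_{x,2\ell_0}\le e^{a\ell_0}$. The Taylor polynomial of degree less than $2a\ell_0$ approximates $r$ on this interval within $2(e/4)^{a\ell_0}\le\varepsilon$, so $x\notin Z_r$. We take for $\zeta$ the sum of the above bounds. ■

**Theorem 4.1.** *Let $d=1$ and $M(n)\to\infty$. For every density $\varrho$, every $f\in L^2(Q,\mu)$ and every error distribution with $0<\sigma^2<\infty$,*

$$\lim_{n\to\infty}R_n=0\quad\text{if and only if}\quad\lim_{n\to\infty}M(n)/n=0 .$$

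Proof. Steep units placed between consecutive sample points span a subspace of $\mathbb R^n$ of dimension at least $\min(M,n)$, together with the constants. So $w_n(M)\ge\sigma^2\min(M/n,1)$, and necessity follows from (5) as in Theorem 3.1.

For sufficiency, by Lemma 2.3 it is enough to prove that $w_n(M)\to0$ whenever $M\to\infty$, $M/n\to0$ and $|\eta_i|\le b$. Let $\|r\|\le\sqrt n$. Let $N_I$ be the number of sample points in $I\cap S$, where $I$ runs over the dyadic intervals of length $\ell_0$ meeting $[0,\Lambda]$. The number of sample points in $Z_r$ is at most

$$m=\#\{i:X_i\notin S\}+A\zeta/\kappa+\sum_I|N_I-EN_I| .$$

The last sum has mean at most $\sqrt{n(\Lambda+1)}\le(\varepsilon+o(1))n$. Hence, by Lemma 4.4,

$$Em/n\le1-\mu\{\kappa\le\varrho\le1/\kappa\}+C\varepsilon/\kappa+o(1).$$

Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the functions which are polynomials of degree less than $2a\ell_0$ on each of these intervals. Its range has dimension at most $2a(\Lambda+\ell_0)\le(\varepsilon+o(1))n$. There is such a piecewise polynomial $p$ which vanishes on $Z_r$ and is within $\varepsilon$ of $r$ elsewhere. In particular $\|p\|\le2\sqrt n$. Writing $r=p+(r-p)$ and taking the supremum over $r$, we obtain

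$$W_M\le2\|\Pi\eta\|+\varepsilon\|\eta\|+b\sqrt m .$$

Since $\Pi$ does not depend on the errors,

$$\limsup_{n\to\infty}w_n(M)\le Cb^2\big(1-\mu\{\kappa\le\varrho\le1/\kappa\}+\varepsilon/\kappa\big).$$

Let $\varepsilon\to0$ and then $\kappa\to0$. ■

**5. Conclusions.** With one predictor, fitting the inner weights does not change the consistency condition of Theorem 1.1. With two or more predictors it changes that condition by exactly the factor $\ln n$. For example, with $M(n)=\lfloor n/\sqrt{\ln n}\rfloor$ the least squares network is consistent for $d=1$, while for $d\ge2$ its limiting error is that of the unsmoothed observations $Y_i$. In no dimension is a constraint on the weights needed for consistency in this sense.

The proofs use the randomness of the design and the existence of a density, and they give no bound for the Vapnik–Chervonenkis dimension of $\mathcal N_M$. They also leave open whether, for $d=1$, the logarithm can be removed from the rate in Theorem 3.2.
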